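# RATE-OPTIMAL FENCES FOR FIXED EFFECTS IN LINEAR MIXED MODELS WITH MORE THAN FOUR MOMENTS

Claude

*Autonomous unpublished manuscript*

Fence methods were introduced because a mixed model has no evident sample size and, without normality, no available likelihood. We determine how reliably fixed effects can be selected in spite of both obstacles. Consider a linear mixed model with an arbitrary design. Suppose that the standardized random effects and errors are independent with bounded moments of some order $p>4$, and that the variance components are known up to constant factors. For a difference $x$ of mean vectors, let $D(x)$ be the least value of $\sum_j\log(1+w_j^2)$ over the shifts $w$ of the standardized effects that reproduce $x$. We construct a fence which, with probability at least $1-e^{-t}$, keeps every true model and excludes every model at $D$-distance more than $C(d+t)$ from the truth. Here $t\ge1$, $d$ is the dimension of a full model containing the truth, and $C$ does not depend on the design. A matching lower bound holds for each design: the minimax error exponent for choosing among separated models has the order of their $D$-separation, once that exceeds a constant multiple of $d+1$. The Fisher information can be far larger. For $2\le p\le4$ there are designs on which no procedure attains this exponent. Two variations treat more covariates than observations and, at an explicit cost, unknown variance components.

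**1. Introduction.** The note in which Schwarz [20] derived his criterion is four pages long, and the $n$ in its penalty needs no comment there. It counts independent, identically distributed observations. Thirty years later, Jiang, Rao, Gu and Nguyen [14] asked what should take its place when covariates are selected in the crossed model

$$y_{ij}=x_{ij}'\beta+u_i+v_j+e_{ij},\qquad 1\le i\le m_1,\quad 1\le j\le m_2. \tag{1}$$

They also observed that, if the random effects and errors are not assumed normal, the usual criteria have no likelihood to work with. Their answer was the *fence*. One discards the models whose lack of fit exceeds that of the best model by more than a threshold, and chooses freely among the rest. They proved consistency under asymptotic conditions on the measure of fit.

Consistency leaves open how much evidence the data contain. For $n$ independent observations with bounded variance, an error probability of $e^{-cn}$ is attainable without knowing the distribution (Catoni [3], Devroye et al. [7]). Bounds of this kind are what allow a search over many models. Thus the two difficulties raised in [14] lead to a single question: what replaces $n$ in this exponent for a mixed model of arbitrary design and unknown distribution?

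Several effective sample sizes have been proposed, by Pauler [18], Jones [15], Berger, Bayarri and Pericchi [2] and Delattre, Lavielle and Poursat [6], among others; see the review by Müller, Scealy and Welsh [16]. They come from the information matrix of a specified likelihood. Jiang and Rao [13] obtained consistent selection without normality. Recent finite sample theory includes Ekvall and Bottai [9] and Thompson, Wand and Wang [21] for normal models, and Chen, Wang and Yu [4] for clustered data with sub-Weibull tails.

Exponential bounds under finitely many moments, such as those of [3], [7] and Hsu and Sabato [12], rest on truncating independent observations or on dividing them into independent blocks. Neither device applies to a general mixed model. The random effects are not observed, so they cannot be truncated, and independent blocks need not exist. For example, if the noise is $Z\alpha+e$ with $Z$ a generic square matrix, every nonzero linear combination of the observations involves more than half of the effects and errors.

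As far as we know, the question has not been answered for general designs. We answer it for the selection of fixed effects, when the standardized effects and errors are independent with bounded $p$th moments and the variance components are known up to constant factors. The answer is the quantity $D$ defined in (3) below.

(i) If $p>4$, a fence attains an error exponent of order $D$ on every design, provided $D$ exceeds a constant times one plus the number of coefficients under selection.

(ii) On every design, no procedure attains a larger order, even for one fixed and known distribution.

(iii) If $2\le p\le4$, statement (i) is false, whatever procedure is used.

Several ingredients have earlier sources. Representing an outlier by an inflated variance is due to Cook, Holschuh and Weisberg [5], and to Gumedze et al. [11] in mixed models. Covering a bad event by witnesses of small total weight is Talagrand's point of view, developed by Park and Pham [17]; our witnesses are explicit and their theorem is not needed. Deciding a claim by a game between two advocates is familiar in complexity theory (Feige and Kilian [10]). Measuring difficulty by the hardest pair of parameter points follows Le Cam, and Donoho and Liu [8]. The new step is a pricing of alleged outliers under which a truthful advocate can always afford to answer an opponent.

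Section 2 describes the method and Section 3 two variations. The theorems are stated in Section 4 and illustrated in Section 5. Section 6 discusses their limits, and Section 7 contains the proofs.

**2. The contested fence.** A simple case shows the idea. In (1), take unit variances and a covariate $x_{ij}=a_i\in\{-1,1\}$. A coefficient $\beta$ is imitated exactly by adding $\beta a_i$ to each $u_i$. If the tails are polynomial, each of these $m_1$ shifts costs about $\log(1+\beta^2)$ in log-probability. So the evidence for the covariate is at most of order $m_1\log(1+\beta^2)$. In a general design there are many ways to imitate a covariate, and we look for the cheapest.

2.1. *A measure of separation.* Let

$$y=\mu+\sum_{l=0}^L\sigma_lZ_l\xi_{(l)}=\mu+A\xi, \tag{2}$$

where $y\in\mathbb R^n$, $Z_0=I$ corresponds to the errors, $A=(\sigma_0Z_0,\dots,\sigma_LZ_L)$, and $\xi\in\mathbb R^N$ lists all standardized effects and errors. Except in Section 3.2 and Theorem 5, $A$ is any known matrix of rank $n$.

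ASSUMPTION A1. The $\xi_j$ are independent, with $\mathrm E\xi_j=0$, $\mathrm E\xi_j^2\le1$ and $\mathrm E|\xi_j|^p\le\kappa$, for given $p>4$ and $\kappa>1$.

The $\xi_j$ need not be symmetric or identically distributed, and the $\sigma_l$ need only be upper bounds on the standard deviations. Throughout, $C$ denotes a positive constant that depends only on $(p,\kappa)$ and may change from place to place.

Define

$$D(x)=\min\Big\{\sum_{j=1}^N\log(1+w_j^2):Aw=x\Big\},\qquad D(x,M)=\inf_{m\in M}D(x-m). \tag{3}$$

Replacing $\log(1+w_j^2)$ by $w_j^2$ gives the normal-theory information $J(x)=x'V^{-1}x$, where $V=AA'$. We define $J(x,M)$ in the same way.

For $s\in[1,\infty)^N$ put

$$S=\mathrm{diag}(s),\qquad V_s=AS^2A',\qquad |x|_s^2=x'V_s^{-1}x,\qquad u(s)=\sum_j\log s_j .$$

Thus $V_s$ is the working covariance matrix when the $j$th effect is inflated by the factor $s_j$.

LEMMA 1. *Let $\mathcal N$ be a subspace of $\mathbb R^n$.*

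(i) *We have $\log\{1+J(x)\}\le D(x)\le|x|_s^2+2u(s)$ for every $s$. In particular, $D\le J$.*

(ii) *If the columns of $A$ are multiplied by factors in $(0,\rho]$, where $\rho\ge1$, the new value of $D(x)$ is at least $\rho^{-2}$ times the old one.*

(iii) *If $a_1,\dots,a_g$ are nonzero vectors orthogonal to $\mathcal N$ and the $A'a_i$ have disjoint supports, then*
$$D(x,\mathcal N)\ge\sum_i\log\{1+(a_i'x)^2/a_i'Va_i\}.$$

(iv) *For $x\notin\mathcal N$, let $\nu$ be the least number of nonzero coordinates of a vector $w$ with $Aw\in x+\mathcal N$. Then*
$$\lim_{\beta\to0}\frac{D(\beta x,\mathcal N)}{\beta^2}=J(x,\mathcal N),\qquad \lim_{\beta\to\infty}\frac{D(\beta x,\mathcal N)}{\log\beta^2}=\nu .$$

For a shift $\beta$ in the mean of $n$ independent observations of unit variance, $D=n\log(1+\beta^2)$. Part (iv) shows that in a mixed model the two roles of $n$ separate. Weak signals are measured by the information $J$. Strong signals are measured by the integer $\nu$, which does not depend on the values of the positive variance components.

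2.2. *Building the fence.* Let the full model $M_{\rm f}$ be a subspace containing $\mu$. Let $\mathcal N\subset M_{\rm f}$ be the span of the covariates not subject to selection, possibly $\{0\}$, and put $d=\dim M_{\rm f}-\dim\mathcal N$. A *candidate model* is any nonempty set $M\subset M_{\rm f}$ with $M+\mathcal N=M$. It is *true* if $\mu\in M$.

With $\hat Q_M(s)=\inf_{m\in M}|y-m|_s^2$, consider the fence inequality

$$\hat Q_M(s)\le\hat Q_{M_{\rm f}}(s)+c. \tag{4}$$

At $s=\mathbf 1$ this is a generalized least squares fence of the type in [14]. One outlying effect can reverse its verdict in either direction. We therefore allow the verdict to be contested by inflating variances, at a price.

Put $\gamma=(p-4)/8$ and $q=2+\gamma$. Choose a power of two $F$ so large that, with $\mathcal F=\{F,2F,4F,\dots\}$,

$$e^2\sum_{f\in\mathcal F}f^{-\gamma}\le\tfrac13,\qquad F^\gamma\ge1+\kappa. \tag{5}$$

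Given $t\ge1$, set

$$B=2t/\gamma,\qquad \tau=\lceil pB+3t+2d\rceil,\qquad C_1=F+8q/\gamma,\qquad c=36C_1^2\tau. \tag{6}$$

No sample size appears in these constants.

A *state* is a vector $s\in(\{1\}\cup\mathcal F)^N$. To it we attach the $d$-dimensional subspace of $\mathbb R^N$

$$U_s=\{SA'V_s^{-1}x:\ x\in M_{\rm f},\ x'V_s^{-1}z=0\text{ for all }z\in\mathcal N\}. \tag{7}$$

A *move* from $s$ consists of a set $H$ of $h\ge1$ indices and factors $f_j\in\mathcal F$, $j\in H$, such that some unit vector $b\in U_s$ satisfies

$$f_j|b_j|\ge\theta_h:=h^{-1/2}(1+d/h)^{1/q}\qquad\text{for all }j\in H. \tag{8}$$

The move multiplies $s_j$ by $f_j$ for $j\in H$, and its *price* is $\sum_{j\in H}\log f_j$. Condition (8) says that outliers of the alleged sizes would influence the current fit.

A *path* is a finite, possibly empty, sequence of moves starting at $\mathbf 1$. If it ends at $s$, its total price is $u(s)$. Let $\mathcal R$ be the set of endpoints of paths of total price at most $2B$. These definitions do not involve the data. They make sense for any family $(U_s)$ of subspaces of dimension at most $d$.

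2.3. *The fence algorithm.* For each candidate $M$, a defender and a challenger play the following game. Each has a budget $B$, and play starts at $s=\mathbf 1$.

(i) If (4) fails at the current state, the defender must make a move and pay its price.

(ii) If (4) holds, the challenger must do so.

(iii) A player who must move and has no affordable move loses.

The game tree is finite, so backward induction determines which player has a winning strategy. We say that $M$ is *within the fence* if the defender has one. As in [14], one then selects among the models within the fence by minimal dimension or by any other criterion. The data enter only through the least squares fits at the states in $\mathcal R$.

**3. Variations.** The first variation removes the need for a full model of small dimension. The second estimates the variance components.

3.1. *Many covariates.* Suppose that there are $K$ covariates, possibly $K>n$, and let $M_I$ be the span of those indexed by $I\subset\{1,\dots,K\}$. For each nonempty $G$ disjoint from $I$, apply Section 2 with

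$$M=\mathcal N=M_I,\qquad M_{\rm f}=M_{I\cup G},$$

and with $t$ replaced by $t+4|G|\log(K+1)$. Retain $I$ if $M_I$ is within all of these fences. Let $\hat I$ be a retained set of least cardinality.

3.2. *Unknown variance components.* Suppose we know only that $0\le\sigma_l\le R=2^r$, for an integer $r\ge1$. Take $\mathcal N=\{0\}$ and $\Gamma=\{2^i:i=-r,\dots,r\}$. Put

$$t'=t+(L+1)\log(2r+1),\quad B'=2t'/\gamma,\quad k_1=\lceil C_2t'\rceil,\quad k=k_1+d+\lceil2B'/\log F\rceil .$$

The constants $C_2$ and $c_0$ (below) depend only on $(p,\kappa)$ and are fixed in Section 7.6. Note that $R$ enters $t'$ only through $\log\log R$.

For $g\in\Gamma^{L+1}$, let $A(g)$ and $V(g)$ be $A$ and $V$ evaluated at $\sigma=g$. Let $\lambda_l(g)$ be the $k$th largest eigenvalue of $Z_l'V(g)^{-1}Z_l$, or zero if there is none.

If $\lambda_l(g)>0$, the inequality $|Z_l'a|^2\ge\lambda_l(g)a'V(g)a$ holds on a $k$-dimensional space of vectors $a$. A state with $u(s)\le2B'$ has at most $2B'/\log F$ coordinates above one. For each such state we can therefore choose an $n\times k_1$ matrix $W=W(g,l,s)$, with columns orthogonal to $M_{\rm f}$, such that

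$$W'V(g)W=I,\qquad W'Z_lZ_l'W\succeq\lambda_l(g)I,\qquad \text{row $j$ of $A(g)'W$ is zero if }s_j>1. \tag{9}$$

Let $U_s$ be the column space of $A(g)'W$ for these states, and $\{0\}$ for the others. Let $\mathcal R(g,l)$ be the corresponding set $\mathcal R$, with $(k_1,t')$ in place of $(d,t)$. Define

$$\tilde\sigma_l^2=\min\Big\{\frac{|W(g,l,s)'y|^2}{c_0k_1\lambda_l(g)}:\ \lambda_l(g)>0,\ s\in\mathcal R(g,l)\Big\},$$

with $\min\varnothing=\infty$. Let $\hat\sigma_l$ be $\min(\tilde\sigma_l,R)$ rounded up to $\Gamma$. The *plug-in fence* is the fence of Section 2 with $A(\hat\sigma)$ and $t'$.

**4. Optimality of the fence and its variations.** Our main result holds for every $n$ and imposes no condition on the design.

THEOREM 1. *Under Assumption* A1*, for every $t\ge1$, the following hold with probability at least $1-e^{-t}$, simultaneously for all candidate models.*

(i) *Every true model is within the fence.*

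(ii) *Every model $M$ within the fence satisfies $D(\mu,M)\le C(d+t)$.*

*Moreover, $\mathcal R$ has at most $e^{Ct}$ elements, whatever $n$, $N$ and $d$ are.*

Suppose, for instance, that the candidates are subspaces, that one of them is true, and that $D(\mu,M)>C(d+t)$ for each incorrect one. Then the rule of minimal dimension selects a true model of minimal dimension with probability at least $1-e^{-t}$.

For the converse, fix the distribution of $\xi$. Let $\omega(\mu,\mu')$ be the least possible sum of the two error probabilities of a test between the means $\mu$ and $\mu'$.

THEOREM 2. *For each $p>4$ and $\kappa>1$ there is a distribution with mean $0$, variance $1$ and $p$th absolute moment at most $\kappa$ with the following property. If the $\xi_j$ are i.i.d. from it, then for every $A$, $\mu$ and $\mu'$,*
$$\omega(\mu,\mu')\ge\tfrac12\exp\{-CD(\mu-\mu')\}.$$

COROLLARY 1. *Consider two or more disjoint candidate models, and let $\Delta$ be the infimum of $D(\mu-\mu')$ over $\mu,\mu'$ in different models. Let $P^*$ be the minimax probability of selecting a wrong model, the maximum being over all $\mu$ in their union and all distributions satisfying Assumption* A1*. Then*
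$$\tfrac14e^{-C\Delta}\le P^*\le e^{\,d+1-\Delta/C}.$$
*In particular, $-\log P^*$ lies between two constant multiples of $\Delta$ as soon as $\Delta\ge2C(d+1)$, and the fence with $t$ of order $\Delta$ attains this order.*

NOTE. The lower bound applies to procedures that know the distribution. In the worst case, therefore, knowing the likelihood gains only a constant factor in the exponent. If the $\sigma_l$ used in the fence overstate the true values by factors of at most $\rho$, Lemma 1(ii) shows that $D$ is reduced by a factor of at most $\rho^2$.

For the mean of independent observations, two moments suffice for exponential bounds. For general mixed models the condition $p>4$ cannot be weakened.

THEOREM 3. *Let $2\le p\le4$ and $\kappa>1$. There is a sequence of models $y=\mu+Z\alpha+e$, with $Z$ a matrix of zeros and ones, and of vectors $x$, with the following properties. The effects are i.i.d., and the errors are i.i.d. and independent of them. Both have mean $0$, variance $1$ and $p$th absolute moment at most $\kappa$. Moreover, $D(x)\to\infty$ and*
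$$-\log\omega(0,x)=o\{D(x)\}.$$
*If $p<4$, then even $-\log\omega(0,x)=O\{\log D(x)\}$.*

We next turn to the variations.

THEOREM 4. *In Section* 3.1*, let Assumption* A1 *hold, $t\ge1$ and $\mu\in M_{I^*}$. Suppose that*
$$D(\mu,M_I)\ge C\{t+|I^*\setminus I|\log(K+1)\}$$
*for all $I\ne I^*$ with $|I|\le|I^*|$. Then $\mathrm P(\hat I=I^*)\ge1-e^{-t}$.*

This has the form of the condition for subset selection with independent normal errors (Wainwright [23]), with $D$ in place of the squared distance.

THEOREM 5. *In Section* 3.2*, let Assumption* A1 *hold with $\mathrm E\xi_j^2=1$, and let $t\ge1$. Let $\sigma^+$ be $\sigma$ rounded up to $\Gamma$, put $\bar\sigma_l=\min\{\lambda_l(\sigma^+)^{-1/2},R\}$, and let $\bar D$ be $D$ computed from $A(\bar\sigma)$.*

(i) *With probability at least $1-3e^{-t}$, every true model is within the plug-in fence, and every model within it satisfies $\bar D(\mu,M)\le C(d+t')$.*

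(ii) *Suppose that each $Z_l$ is the incidence matrix of a classification with at least $2k$ nonempty classes, and that $1/R\le\sigma_l\le\rho\sigma_{l'}$ for all $l,l'$. Then $\bar D\ge D/\{8(L+1)\rho^2\}$.*

In (ii) the classifications may be nested, crossed or unbalanced in any way, and the procedure does not use $\rho$.

**5. Examples.** Both examples have unit variance components.

5.1. *The crossed model.* In (1), let $m_1$ and $m_2$ be even, and let

$$x_{ij}'\beta=\beta_0+\beta_1a_i+\beta_2b_j+\beta_3a_ib_j,$$

where $a_i,b_j\in\{-1,1\}$ and $\sum a_i=\sum b_j=0$. Let $x$ be one of the four covariates and $\mathcal N$ the span of the other three. Then, for every real $\beta$,

$$\tfrac14n_*\log(1+\beta^2)\le D(\beta x,\mathcal N)\le n_*\log(1+\beta^2), \tag{10}$$

where $n_*$ is as follows.

| Covariate | $1$ | $a_i$ | $b_j$ | $a_ib_j$ |
|---|---|---|---|---|
| $n_*$ | $\min(m_1,m_2)$ | $m_1$ | $m_2$ | $m_1m_2$ |

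For the upper bound, shift the row effects, the column effects or the errors. For the lower bound, pair rows of opposite sign, do the same for columns, and use the contrasts $\sum x_{ij}y_{ij}$ over the resulting $2\times2$ blocks. Take the diagonal blocks for the intercept, one block per pair of rows for $a_i$, one per pair of columns for $b_j$, and all blocks for $a_ib_j$. The contrasts have mean $4\beta$ and variances $20$, $12$, $12$ and $4$, respectively, so Lemma 1(iii) gives (10).

Inflating variances is essential here. The usual generalized least squares estimator of the coefficient is $\beta+\ell'\xi$, where $|\ell|^{-2}=J(x,\mathcal N)$. Apply Theorem 2 to the $1\times N$ matrix $\ell'$, and shift only the coordinate with the largest $|\ell_j|$. It follows that any test of $0$ against $\beta$ based on this estimator alone has error sum at least

$$\tfrac12\{1+N\beta^2J(x,\mathcal N)\}^{-C}.$$

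This covers AIC and BIC under the normal working likelihood with known $V$, and also (4) at $s=\mathbf 1$. For the row covariate with $\beta=1$ and $m_1=m_2=m$, their worst-case error is at least a negative power of $m$. The contested fence attains $e^{-m/C}$ for large $m$.

5.2. *A chain of linked cells.* Now let there be $m$ rows and $m+1$ columns. Only the cells $(i,i)$ and $(i,i+1)$ are observed, each $m^2$ times, so that $n=2m^3$. Let $x$ be the indicator of the cells $(i,i)$ and let $\mathcal N$ be the constants.

With $f_i=\min(i,m+1-i)$, the contrast $\sum_if_i(\bar y_{ii}-\bar y_{i,i+1})$ takes a value of at least $m^2/4$ at $x$ and has variance at most $4m$. Hence $J(x,\mathcal N)\ge n/128$. On the other hand, the shifts $u_i=i+1$ and $v_j=-j$ reproduce $x$, so

$$D(x,\mathcal N)\le(2m+1)\log\{1+(m+1)^2\}.$$

Normal theory promises an error exponent proportional to $n$. By Theorem 2, the distribution-free exponent is at most of order $n^{1/3}\log n$. Thus the information matrix can overstate the evidence by a power of $n$, even with a binary covariate and two random factors.

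**6. Concluding remarks.** Under more than four moments, the reliability with which fixed effects can be selected is determined, up to constants in the exponent, by the cheapest way in which the random effects can imitate them. The threshold four has a simple source. There are roughly $e^{2u}$ sequences of moves of price $u$, and the noise justifies any one of them with probability roughly $e^{-pu}$. If the opponent spends $B$, a truthful player therefore needs at most about $2B/(p-2)$. This is less than $B$ exactly when $p>4$.

The results have limits. They concern fixed effects in linear mixed models, and do not cover the selection of random effects or generalized linear mixed models. The constants are large. For $t$ of order $\log n$ the number of fits per candidate is polynomial in $n$, but we do not propose the procedure in its present form for routine use. Finally, Theorem 3 uses a design in which each observation involves many random effects. Fewer moments may suffice when that number is bounded.

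**7. Proofs.**

7.1. *Proof of Lemma* 1. The lower bound in (i) follows from $\prod_j(1+w_j^2)\ge1+|w|^2$. For the upper bound, note that $|x|_s^2=\min\{\sum_j w_j^2/s_j^2:Aw=x\}$ and that $\log(1+w_j^2)\le2\log s_j+w_j^2/s_j^2$.

Part (ii) follows from $\log(1+\rho^2z)\le\rho^2\log(1+z)$ for $z\ge0$.

For (iii), let $Aw\in x+\mathcal N$. Then $a_i'x=(A'a_i)'w$, so the sum of $w_j^2$ over the support of $A'a_i$ is at least $(a_i'x)^2/a_i'Va_i$. Apply the product inequality on each support.

The first limit in (iv) follows from (i), and the upper bound in the second is immediate. Let $\delta>0$ be the least Euclidean distance from $x$ to a space spanned by $\mathcal N$ and $\nu-1$ columns of $A$. If $Aw\in\beta x+\mathcal N$, the $\nu$th largest $|w_j|$ is at least $|\beta|\delta/(\|A\|\sqrt N)$. This gives the lower bound. $\square$

7.2. *Proof of Theorem* 1. The next two lemmas hold for any deterministic family $(U_s)$ of subspaces of dimension at most $d$.

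LEMMA 2. *The sum of $\exp\{-(2+2\gamma)\,\mathrm{price}\}$ over all paths is at most $2$. Consequently, $|\mathcal R|\le2e^{pB}$.*

PROOF. Fix a state $s$ with $d_s=\dim U_s\ge1$; from other states there are no moves. For a set $H$ of $h$ indices, let $m_H$ be the maximum of $\prod_{j\in H}b_j^2$ over unit vectors $b\in U_s$. We first show that

$$\sum_{|H|=h}m_H\le\{e^2(d+h)/h^2\}^h. \tag{11}$$

The homogeneous polynomials of degree $h$ on $U_s$ form a space of dimension $n_h=\binom{d_s+h-1}{h}\le(d+h)^h/h!$. Let $(\phi_i)$ be a basis of this space that is orthonormal for the uniform probability measure on the unit sphere of $U_s$. The function $\sum_i\phi_i^2$ is invariant under orthogonal maps, so it equals $n_h$ on the sphere. By the Cauchy–Schwarz inequality, every such polynomial $P$ satisfies $\max P^2\le n_h\int P^2$.

Apply this to $P(b)=\prod_{j\in H}b_j$ and sum over $H$. On the sphere, $\sum_{|H|=h}\prod_{j\in H}b_j^2\le1/h!$. Hence the left side of (11) is at most $(d+h)^h/(h!)^2$, and (11) follows from $h!\ge(h/e)^h$.

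Now consider a move on $H$, with $b$ as in (8). The arithmetic–geometric mean inequality gives $\prod_{j\in H}b_j^2\le h^{-h}$. Therefore

$$\prod_{j\in H}f_j^{-q}\le\theta_h^{-qh}\prod_{j\in H}|b_j|^q\le\theta_h^{-qh}\,h^{-h(q-2)/2}\,m_H=\Big(\frac{h^2}{d+h}\Big)^hm_H .$$

Since $2+2\gamma=q+\gamma$, it follows from (11) and (5) that

$$\sum_{\text{moves from }s}\ \prod_{j\in H}f_j^{-(2+2\gamma)}\le\sum_{h\ge1}e^{2h}\Big(\sum_{f\in\mathcal F}f^{-\gamma}\Big)^h\le\sum_{h\ge1}3^{-h}=\frac12 .$$

So the paths with $i$ moves contribute at most $2^{-i}$, which proves the first claim. The second follows because $2(2+2\gamma)\le p$. $\square$

Call a move from $s$ *justified* if $f_js_j\le|\xi_j|$ for every $j\in H$.

LEMMA 3. *Under Assumption* A1*, the following hold with probability at least $1-e^{-t}$.*

(a) *On every path whose unjustified moves cost at most $B$ in total, the justified moves cost at most $B$ in total.*

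(b) *If $s\in\mathcal R$ and there is no justified move from $s$, then $|P_sS^{-1}\xi|^2\le c$, where $P_s$ is the orthogonal projection onto $U_s$.*

PROOF. (a) Sum over the endpoints $s$ of all paths to define

$$\Psi=\sum_se^{-(2+2\gamma)u(s)}\prod_{j:s_j>1}\frac{\max(1,|\xi_j|)^p}{1+\kappa}.$$

By independence and Lemma 2, $\mathrm E\Psi\le2$. Thus $\Psi\le4e^t\le e^{3t}$ with probability at least $1-e^{-t}/2$. By (5), $1+\kappa\le s_j^\gamma$ whenever $s_j>1$. On this event, therefore, every endpoint satisfies

$$p\sum_{j:s_j>1}\log\max(1,|\xi_j|)\le3t+(2+3\gamma)u(s). \tag{12}$$

Take a path as in (a), and let $u_1$ be the total price of its justified moves. Immediately after the last justified move that involves $j$, the $j$th coordinate is at most $|\xi_j|$. So the product of all justified factors applied to $j$ is at most $|\xi_j|$, and the left side of (12) is at least $pu_1$. Since $u(s)\le u_1+B$, $p=4+8\gamma$ and $2\gamma B=4t$, we obtain

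$$(2+5\gamma)u_1\le3t+(2+3\gamma)B\le(2+5\gamma)B .$$

(b) For each $s\in\mathcal R$ with $U_s\ne\{0\}$, fix a $1/2$-net of the unit sphere of $U_s$ with at most $5^d$ points. For $b$ in this net put $\zeta=S^{-1}\xi$ and $z_j=b_j\zeta_j$. The $z_j$ are independent and centered, and $\sum_j\mathrm Ez_j^2\le1$.

Let $\bar z_j$ be $z_j$ clipped to $[-\ell,\ell]$, where $\ell=C_1/\sqrt\tau$. For all values of $z_j$,

$$\exp(\bar z_j/\ell)\le1+z_j/\ell+z_j^2/\ell^2 .$$

Hence $\mathrm E\exp(\sum_j\bar z_j/\ell)\le\exp(\ell^{-2})$, and with probability at least $1-e^{-\tau}$,

$$\sum_j\bar z_j\le\ell^{-1}+\ell\tau\le2C_1\sqrt\tau. \tag{13}$$

By Lemma 2 and (6), inequality (13) holds for all these $s$ and $b$ except with probability $2e^{pB}5^de^{-\tau}\le e^{-t}/2$.

Suppose that there is no justified move from $s$. Then, for each $h$, fewer than $h$ indices satisfy both $|\zeta_j|\ge F$ and $|z_j|\ge2\theta_h$. Otherwise, on $h$ such indices, take $f_j$ to be the largest element of $\mathcal F$ not exceeding $|\zeta_j|$. Since $f_j>|\zeta_j|/2$, this would be a justified move.

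Let $H$ be any set of at most $\tau$ indices. Those with $|\zeta_j|<F$ contribute at most $F\sqrt\tau$ to $\sum_{j\in H}|z_j|$, by the Cauchy–Schwarz inequality. Among the others, the $h$th largest $|z_j|$ is below $2\theta_h$. Since $d\le\tau$,

$$\sum_{j\in H}|z_j|\le F\sqrt\tau+2(2\tau)^{1/q}\sum_{h=1}^\tau h^{-1/2-1/q}\le\Big(F+\frac{8q}{\gamma}\Big)\sqrt\tau=C_1\sqrt\tau .$$

It follows that fewer than $\tau$ of the $|z_j|$ exceed $\ell$, and that clipping changes $\sum_jz_j$ by at most $C_1\sqrt\tau$. With (13), this gives $b'\zeta\le3C_1\sqrt\tau$ for every $b$ in the net. Therefore $|P_s\zeta|\le6C_1\sqrt\tau=\sqrt c$. $\square$

We now take $U_s$ as in (7) and work on the event of Lemma 3, which does not depend on $M$.

Let $\Pi_s$ be the projection onto the orthogonal complement of $\mathcal N$ in $M_{\rm f}$, orthogonality being with respect to $|\cdot|_s$. Since $M+\mathcal N=M$ and $\mu\in M_{\rm f}$,

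$$\hat Q_M(s)-\hat Q_{M_{\rm f}}(s)=\inf_{m\in M}|\Pi_s(y-m)|_s^2,\qquad \delta_s:=\inf_{m\in M}|\mu-m|_s=\inf_{m\in M}|\Pi_s(\mu-m)|_s .$$

The map $x\mapsto SA'V_s^{-1}x$ is an isometry from $(\mathbb R^n,|\cdot|_s)$ into $\mathbb R^N$, and $x'V_s^{-1}A\xi=(SA'V_s^{-1}x)'S^{-1}\xi$. Thus $|\Pi_sA\xi|_s=|P_sS^{-1}\xi|$. By the triangle inequality and Lemma 3(b), at every $s\in\mathcal R$ with no justified move,

$$\Big|\{\hat Q_M(s)-\hat Q_{M_{\rm f}}(s)\}^{1/2}-\delta_s\Big|\le\sqrt c. \tag{14}$$

Consider a player who makes only justified moves, and makes one whenever it is that player's turn and one exists. This player can always pay. Indeed, append the proposed move to the path played so far. All unjustified moves on this path were made by the opponent, so they cost at most $B$, and Lemma 3(a) applies. Every state of the game lies in $\mathcal R$. Hence this player can lose only at a state where (14) holds. The strategy depends on $\xi$, but only its existence matters.

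If $M$ is true, let the defender play in this way. Then $\delta_s=0$, so (14) implies (4). At such a state it is the challenger's turn. The defender therefore never loses, which proves (i).

If $D(\mu,M)>4c+4B$, let the challenger play in this way. By Lemma 1(i), $\delta_s^2\ge D(\mu,M)-2u(s)>4c$ for all $s\in\mathcal R$. So (14) implies that (4) fails, and at such a state it is the defender's turn. The challenger therefore never loses. Since $4c+4B\le C(d+t)$, this proves (ii).

The bound on $|\mathcal R|$ is contained in Lemma 2. $\square$

7.3. *Proof of Theorem* 2 *and Corollary* 1. Let $T$ have density proportional to $(1+z^2)^{-p}$, so that $\mathrm E|T|^p<\infty$. The Kullback–Leibler divergence between the laws of $T$ and $T+w$ is

$$p\,\mathrm E[\log\{1+(T-w)^2\}-\log(1+T^2)].$$

This is at most $pw^2$, because $T$ is symmetric and the second derivative of $\log(1+z^2)$ is at most $2$. It is also at most $p\log\{2(1+w^2)\}$, because $1+(z-w)^2\le2(1+z^2)(1+w^2)$. Using the first bound for $|w|\le1$ and the second otherwise, it is at most $2p\log(1+w^2)$.

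Let $\xi_j$ be distributed as $(1-\varepsilon^2\mathrm ET^2)^{1/2}\eta+\varepsilon T$, where $\eta$ is an independent random sign. For a small $\varepsilon=\varepsilon(p,\kappa)\in(0,1)$ this law has the required moments. Adding independent noise does not increase the divergence, so that between $\xi_j$ and $\xi_j+w_j$ is at most $2p\varepsilon^{-2}\log(1+w_j^2)$.

Choose $w$ attaining $D(\mu'-\mu)$. Since $\mu'+A\xi=\mu+A(\xi+w)$, the divergence between the two laws of $y$ is at most $CD(\mu-\mu')$. Theorem 2 now follows from the Bretagnolle–Huber inequality $\int\min(dP,dQ)\ge\frac12\exp\{-\mathrm{KL}(P,Q)\}$ (Tsybakov [22], Lemma 2.6).

The lower bound in Corollary 1 follows by taking pairs with $D(\mu-\mu')$ approaching $\Delta$. For the upper bound, let $C_0$ be the constant in Theorem 1(ii) and put $t=\Delta/(2C_0)-d$. If $t\ge1$, then with probability at least $1-e^{-t}$ the true model is the only one within the fence. If $t<1$, then $P^*\le1\le e^{1-t}$. $\square$

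7.4. *Proof of Theorem* 3. Let $m\to\infty$. Put $T=\lceil\log m\rceil$ if $p=4$, and $T=\lceil m^{(4-p)/16}\rceil$ if $p<4$. Let

$$t_0=T\log m,\qquad b=6t_0\sqrt m .$$

We take $m$ so large that $2\le T\le t_0\le m/2$.

*The design.* Form a graph with layers $0,\dots,T$. Layer $0$ is a single vertex $o$, each other layer has $m$ vertices, and every two vertices in consecutive layers are joined by an edge. Each edge $f$ carries a random effect $\alpha_f$. Each vertex $v$ in layers $0,\dots,T-1$ is observed $m$ times:

$$y_{vi}=\mu_{vi}+\sum_{f\ni v}\alpha_f+e_{vi},\qquad 1\le i\le m .$$

Let $x_{vi}=b$ if $v=o$, and $x_{vi}=0$ otherwise.

*Proof that $D(x)\ge t_0$.* Suppose that $Aw=x$ and $\sum_j\log(1+w_j^2)<t_0$. Fewer than $2t_0\le m$ coordinates of $w$ exceed one in absolute value. So every observed vertex has a replicate whose error coordinate is at most one in absolute value, and

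$$\Big|b\,1_{\{v=o\}}-\sum_{f\ni v}w_f\Big|\le1. \tag{15}$$

Call an edge heavy if $|w_f|>\sqrt m$. There are at most $T-1$ heavy edges. The set $\mathcal C$ consisting of $o$ and the vertices connected to it by heavy edges therefore has at most $T$ elements, all of them observed.

Add the expressions in (15) over $v\in\mathcal C$, with signs alternating by layer. Edges with both ends in $\mathcal C$ cancel. At most $2mT$ edges remain, and none is heavy. Those with $|w_f|\le1$ satisfy $\sum w_f^2\le2t_0$, so they contribute at most $2t_0\sqrt m$. The others number fewer than $2t_0$, so they also contribute at most $2t_0\sqrt m$. Thus $b\le T+4t_0\sqrt m$, a contradiction.

*The distributions.* Let the errors be random signs, and let

$$\alpha_f=(1-b^2\pi)^{1/2}\eta_f+b(N_f-\pi),\qquad \pi=\varepsilon b^{-p}.$$

Here the $\eta_f$ are random signs, the $N_f$ are Poisson with mean $\pi$, and all variables are independent. Then $\alpha_f$ has mean $0$ and variance $1$. Bounding the $p$th moment by the sum of the second and fourth gives $\mathrm E|N_f-\pi|^p\le5\pi$. Hence $\|\alpha_f\|_p\le1+(5\varepsilon)^{1/p}$, which is at most $\kappa^{1/p}$ for a small fixed $\varepsilon\in(0,1)$.

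*The error bound.* Write $\mu=\beta x$ with $\beta\in\{0,1\}$. Let $K_i$ be the sum of the $N_f$ between layers $i$ and $i+1$. These are independent Poisson variables, with mean $m\pi$ for $i=0$ and $m^2\pi$ for $1\le i<T$.

Given the $K_i$, each unit of count falls on a uniformly chosen edge, whose two ends are independent and uniform in their layers. Hence the vectors of vertex totals $\sum_{f\ni v}N_f$ in layers $i=1,\dots,T-1$ are independent uniform multinomials of sizes $K_{i-1}+K_i$. The conditional law of $y$ therefore depends on $\beta$ and the $K_i$ only through

$$(\beta+K_0,\ K_0+K_1,\ \dots,\ K_{T-2}+K_{T-1}).$$

This vector is unchanged if $\beta=1$ is replaced by $\beta=0$ and each $K_i$ by $K_i+(-1)^i$. It follows that

$$\omega(0,x)\ge\chi(m\pi)\,\chi(m^2\pi)^{T-1},$$

where $\chi(\lambda)=\sum_{i\ge0}\min(p_i,p_{i+1})$ and the $p_i$ are the Poisson$(\lambda)$ probabilities. By unimodality, $\chi(\lambda)=1-\max_ip_i$. Thus $\chi(\lambda)\ge\lambda/2$ for $\lambda\le1$, and $\chi(\lambda)\ge1-\lambda^{-1/2}$ for $\lambda\ge1$ by Stirling's formula.

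If $p=4$, then $m^2\pi=\varepsilon(6t_0)^{-4}$. So $-\log\omega(0,x)=O(\log m\,\log\log m)$, while $D(x)\ge(\log m)^2$.

If $p<4$, then $m\pi\le1$, and $m^2\pi=\varepsilon m^{2-p/2}(6t_0)^{-p}\ge4T^2$ for large $m$. So $\omega(0,x)\ge1/m$, while $D(x)\ge m^{(4-p)/16}$. $\square$

7.5. *Proof of Theorem* 4. We apply Theorem 1 to two families of pairs $(I,G)$. In both, $\mu\in M_{I\cup G}$ and $d\le|G|$.

The first family consists of the pairs $(I^*,G)$. At most $K^g$ of them have $|G|=g$. The second consists of the pairs $(I,I^*\setminus I)$ with $I\ne I^*$ and $|I|\le|I^*|$. If $|I^*\setminus I|=g$, then $g\ge1$ and $|I\setminus I^*|\le g$, so there are at most $(K+1)^{2g}$ such pairs. The total probability of failure is at most

$$e^{-t}\sum_{g\ge1}\{(K+1)^{-3g}+(K+1)^{-2g}\}\le e^{-t}.$$

Outside this event, Theorem 1(i) shows that $I^*$ is retained. If the constant in the hypothesis is large enough, Theorem 1(ii) shows that no other set of cardinality at most $|I^*|$ is retained. $\square$

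7.6. *Proof of Theorem* 5. We need a small ball bound. The Fourier argument below follows the approach in Rudelson and Vershynin [19].

LEMMA 4. *Let $\xi$ satisfy Assumption* A1 *with unit variances, and let $G$ be a matrix with $k_1$ rows such that $GG'\succeq\lambda I$, $\lambda>0$. There is $c_0=c_0(\kappa)>0$ such that, for every $z$,*
$$\mathrm P(|G\xi-z|^2\le c_0k_1\lambda)\le e^{-c_0k_1/2}.$$

PROOF. Replacing $G$ by $(GG')^{-1/2}G$, we may assume that $GG'=I$ and $\lambda=1$. The nonzero columns $g_j$ then satisfy $\sum_jg_jg_j'=I$, $|g_j|\le1$ and $\sum_j|g_j|^2=k_1$.

By Taylor's formula, the characteristic function $\varphi_j$ of $\xi_j$ satisfies $|\varphi_j(v)|\le e^{-v^2/4}$ for $|v|\le1/\kappa$. Let $\psi(v)=e^{-v^2/4}$ on this interval and $\psi(v)=1$ elsewhere. For $\eta\sim N(0,I_{k_1})$,

$$\mathrm Ee^{-|G\xi-z|^2/2}=\mathrm Ee^{i\eta'(G\xi-z)}\le\mathrm E\prod_j|\varphi_j(g_j'\eta)|\le\mathrm E\prod_j\psi(g_j'\eta/|g_j|)^{|g_j|^2}.$$

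We use Ball's form [1] of the Brascamp–Lieb inequality: if unit vectors $v_j$ and weights $c_j>0$ satisfy $\sum_jc_jv_jv_j'=I$, then $\int\prod_jh_j(v_j'x)^{c_j}dx\le\prod_j(\int h_j)^{c_j}$ for nonnegative integrable $h_j$. Take $v_j=g_j/|g_j|$, $c_j=|g_j|^2$, and $h_j$ equal to $\psi$ times the standard normal density. The last expectation is then at most $\{\mathrm E\psi(\eta_1)\}^{k_1}=e^{-c_0k_1}$, which defines $c_0$. Markov's inequality completes the proof. $\square$

*Lower bound on $\hat\sigma$.* Fix $(g,l,s)$ with $\sigma_l>0$, and condition on all effects other than $\xi_{(l)}$. By (9) and Lemma 4 with $G=\sigma_lW'Z_l$,

$$\mathrm P\{|W'y|^2\le c_0k_1\lambda_l(g)\sigma_l^2\}\le e^{-c_0k_1/2}.$$

By Lemma 2, the number of triples is at most $(L+1)|\Gamma|^{L+1}\,2e^{pB'}\le e^{Ct'}$, and this bound does not depend on $k_1$. Choose $C_2$ so large that the probabilities sum to at most $e^{-t}$. Outside the union of these events, $\hat\sigma_l\ge\sigma_l$ for all $l$.

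*Upper bound on $\hat\sigma$.* Write $y=\mu+A(\sigma^+)\xi^+$, where $\xi^+_{(l)}=\sigma_l\xi_{(l)}/\sigma_l^+$. The vector $\xi^+$ satisfies Assumption A1. For each $l$ with $\lambda_l(\sigma^+)>0$, apply Lemma 3 to $\xi^+$ and the family attached to $(\sigma^+,l)$. The total probability of failure is at most $(L+1)e^{-t'}\le e^{-t}$.

Make justified moves for as long as possible. By Lemma 3(a), this process stops at some $s\in\mathcal R(\sigma^+,l)$. The columns of $A(\sigma^+)'W$ are orthonormal and vanish where $s_j>1$, and $W'\mu=0$. Hence, by Lemma 3(b),

$$|W'y|^2=|P_sS^{-1}\xi^+|^2\le Ck_1 .$$

Thus $\tilde\sigma_l^2\le C/\lambda_l(\sigma^+)$. Since $\lambda_l(\sigma^+)\le(\sigma_l^+)^{-2}$, we have $\bar\sigma_l\ge1/R$, and rounding gives $\hat\sigma_l\le C\bar\sigma_l$. If $\lambda_l(\sigma^+)=0$, this inequality holds because $\bar\sigma_l=R$.

*Proof of* (i). For each $g\in\Gamma^{L+1}$ with $g\ge\sigma$ coordinatewise, Theorem 1 applies with $A(g)$ and $t'$. Its conclusions hold for all these $g$ except with probability $|\Gamma|^{L+1}e^{-t'}=e^{-t}$. Outside the three exceptional events they hold for $g=\hat\sigma$. Since $\hat\sigma\le C\bar\sigma$, Lemma 1(ii) gives the stated bound on $\bar D$.

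*Proof of* (ii). Let factor $l$ have $m_l\ge2k$ nonempty classes, and discard the empty ones. Choose one observation from each class, and let $E$ be the $n\times m_l$ matrix that selects them, so that $Z_l'E=I$. Put $v=\sum_i(\sigma_i^+)^2$.

The matrix $E'V(\sigma^+)E$ has trace $m_lv$, so at least $k$ of its eigenvalues are at most $2v$. For $z$ in the span of the corresponding eigenvectors, $a=Ez$ satisfies

$$|Z_l'a|^2=|z|^2\ge a'V(\sigma^+)a/(2v).$$

By the Courant–Fischer theorem, $\lambda_l(\sigma^+)\ge1/(2v)$. Since $\sigma_i^+\le2\sigma_i$, we obtain $\bar\sigma_l^2\le2v\le8(L+1)\rho^2\sigma_l^2$. Lemma 1(ii) completes the proof. $\square$
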